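# The Hessian of a Very Deep ResNet: Cauchy Law, Index and Resonance

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Jiao, Han and Weissman (2016) compared shortcut lengths through the Hessian of the loss. They argued that the condition number explodes for shortcut 1, but gave no rate. In their experiments the smallest eigenvalue was too unstable to report, and shortcut 2 had the lowest fraction of negative eigenvalues. We ask what spectrum lies behind these observations, at fixed width and large depth $R$.

For smooth nonlinear networks with small weights, we find the limiting law of the eigenvalues. For shortcut 1 it is driven by a Cauchy variable, and for longer shortcuts it has bounded support.

For linear networks we count the negative eigenvalues away from critical points. The count is governed by the complex arguments of the eigenvalues of one small matrix, the cross-moment of predictions and residuals. For almost all data, the same matrix decides the condition number of shortcut 1. The growth is linear in $R$ if its eigenvalues are real. Otherwise it is at least quadratic, and at the zero initial point $R^2/\mathrm{cond}(H)$ is asymptotically a quasi-periodic function of the depth that comes arbitrarily close to zero.

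## 1 Introduction

Residual networks (He et al., 2016) add an identity shortcut around every few layers. Li et al. (2016) studied the length of this shortcut by computing the Hessian at zero weights. For length 2 the Hessian is block diagonal, and for greater lengths it vanishes. For length 1 it is block Toeplitz with blocks that do not decay, and they did not compute its spectrum. They also measured the fraction of negative eigenvalues, which they call the index, and used a percentile in place of the smallest eigenvalue.

Hessian spectra have been studied widely since then. Experiments show outliers (Ghorbani et al., 2019) and power laws (Xie et al., 2022). Limit theorems and random matrix models mostly keep the depth fixed and let the width grow (Pennington and Bahri, 2017; Jacot et al., 2020).

More is known for linear networks. Singh et al. (2021) study the rank of the Hessian, and Marion and Chizat (2024) show that the top eigenvalue at a minimum grows with depth. Deng et al. (2026) find two clusters of eigenvalues whose ratio is proportional to the depth, and Singh et al. (2026) describe how the spectrum depends on the data. Trager et al. (2020) count negative directions at critical points in function space. To our knowledge, no earlier work gives the limiting law in depth, the number of negative eigenvalues at a non-critical point of a deep network, or the order of the smallest eigenvalue.

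Several of our tools come from other fields. In continuous time, eigenvalue asymptotics of order $1/k$ are known for Volterra operators (Gohberg and Krein, 1970) and for the second variation in optimal control (Agrachev, 2019). Part 2 of Theorem 1 is their finite-depth counterpart. The bulk of the spectrum and the smallest eigenvalue come from perturbations that oscillate from one unit to the next, which the continuous limit discards. We freeze coefficients as in the theory of locally Toeplitz matrices (Tilli, 1998). The Fourier splitting in Lemma 1 is the one used for signatures of cyclic branched covers (Viro, 1973), and the torus in Theorem 3 has an analogue for quantum graphs (Barra and Gaspard, 2000).

## 2 Main results

Our answer has three parts.

1. **The law.** At small weights, the Hessian eigenvalues of a nonlinear network are distributed like those of an explicit small matrix containing one Cauchy variable. Only shortcut 1 can have heavy tails. Its $k$-th largest eigenvalue is $(\xi+o(1))R/k$ throughout $1\ll k\ll R$, where $\xi$ measures how far the layers are from commuting.

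2. **The index.** A linear network of width $d$ with shortcut 1, or with no shortcuts, has index
$$\frac12+\frac1{d^2}\sum_{i=1}^d\Big(\frac12-\frac{|\theta_i|}{\pi}\Big)+O(1/R).$$
Here $\theta_i$ are the arguments of the eigenvalues of $N=\mathbb E[\hat y(\hat y-y)^T]$, which is assumed invertible, and $\hat y$ is the prediction. For small residuals we obtain the exact count, also with wider hidden layers.

3. **The condition number.** For linear networks with shortcut 1 and almost all data, it has order $R$ when $N$ has real spectrum. Otherwise $\mathrm{cond}(H)/R^2$ has a positive, finite lower limit and an infinite upper limit. The same dichotomy holds for nonlinear networks at zero under an explicit nondegeneracy assumption.

We assume smooth activations, so ReLU is not covered. The width is fixed in all limits, so part 1 concerns a different regime from the power laws measured in wide networks.

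## 3 Model

We use the networks of Li et al. (2016).

**Definition 1.** An *$n$-shortcut network* with $R$ units maps $h_0=x\in\mathbb R^d$ to $h_R$ by $h_r=h_{r-1}+f(h_{r-1},w_r)$, where
$$f(h,w)=\sigma_{\rm post}\big(W^n\sigma_{\rm mid}(\cdots\sigma_{\rm mid}(W^1\sigma_{\rm pre}(h)))\big),\qquad w=(W^1,\dots,W^n)\in\mathbb R^p,\quad p=nd^2 .$$
The activations act coordinatewise, are smooth and Lipschitz, and satisfy $\sigma_{\rm mid}(0)=\sigma_{\rm post}(0)=0$. The loss is $\mathbb E\,\ell(h_R,y)$, where $\ell$ is smooth and $(x,y)$ has a compactly supported distribution, such as a finite training set.

**Definition 2.** A *plain linear network* computes $W=U_R\cdots U_1$, with $U_r\in\mathbb R^{d_r\times d_{r-1}}$ and $d_R=d$. Its loss is $\frac12\mathbb E|Wx-y|^2$. We assume $\Sigma^{XX}=\mathbb E\,xx^T\succ0$ and put
$$\Sigma^{YX}=\mathbb E\,yx^T,\qquad E=W\Sigma^{XX}-\Sigma^{YX},\qquad N=WE^T .$$
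We write $W_{\le r}=U_r\cdots U_1$ and $W_{>r}=U_R\cdots U_{r+1}$.

A 1-shortcut network with identity activations and squared loss is a plain linear network, with each layer shifted by the identity.

Let $H$ be the Hessian of the loss in all the weights. We write $\lambda_k$ and $s_k$ for the $k$-th largest eigenvalue and singular value, and $\|\cdot\|_*$ for the nuclear norm. The number of negative eigenvalues is $\mathrm{neg}(H)$, and the *index* is $\mathrm{neg}(H)$ divided by the number of weights. The condition number is $\mathrm{cond}(H)=|\lambda|_{\max}/|\lambda|_{\min}$, which may be infinite.

Two families of matrices recur. For real $p\times p$ matrices $A$ and $B=B^T$, let $H_R(A,B)$ be the $R\times R$ block matrix with $B$ on the diagonal, $A$ everywhere below it and $A^T$ everywhere above it. For a real $p\times p$ matrix $C$ and $c\in\mathbb R$, define the Hermitian matrix
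$$\mathcal H_C(c)=-\tfrac12\big[(1+\mathrm ic)\,C+(1-\mathrm ic)\,C^T\big].$$

## 4 Theoretical study

### 4.1 Limiting spectrum at small weights

For a given sample, let $V_r(h)$ be the loss obtained by feeding $h$ into unit $r+1$, with $V_R=\ell(\cdot,y)$. Put $g_r=\nabla V_r(h_r)$, $P_r=\nabla^2V_r(h_r)$ and $J_r=\partial h_r/\partial x$. We consider a sequence of networks with $R\to\infty$.

**Assumption 1.** We have $\max_r|w_r|\to0$. There are functions $(h,J,g,P)(t)$, jointly continuous in $t\in[0,1]$ and the sample, with $J$ invertible, such that $(h_r,J_r,g_r,P_r)-(h,J,g,P)(r/R)\to0$ uniformly in $r$ and the sample.

The assumption holds at zero weights. By Lemma 3 it also holds along a subsequence whenever $\max_r|w_r|=O(R^{-1/n})$, however the weights were obtained. This is the scale of the solutions of Hardt and Ma (2017) for $n=1$ and of Li et al. (2016) for $n=2$.

Evaluate the derivatives of $f$ at $(h(t),0)$, treat $g=g(t)$ as a constant when differentiating, and let $F=\partial_wf$. Define
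$$A(t)=\mathbb E\big[F^TPF+\partial_w\partial_h(g^Tf)\,F\big],\qquad B(t)=\mathbb E\big[F^TPF+\partial_w^2(g^Tf)\big],\tag{1}$$
$$C(t)=A(t)-B(t),\qquad \Omega(t)=C(t)-C(t)^T,\qquad \xi=\frac1{2\pi}\int_0^1\|\Omega(t)\|_*\,dt .$$
The following theorem is proved in Appendix A.1.

**Theorem 1.** *Suppose Assumption 1 holds.*

1. *The empirical distribution of the eigenvalues of $H$ converges weakly to the law $\mu$ of a uniformly chosen eigenvalue of $\mathcal H_{C(t)}(c)$. Here $t$ is uniform on $[0,1]$ and $c$ is an independent standard Cauchy variable.*
2. *If $k\to\infty$ and $k/R\to0$, then $k\lambda_k(H)/R\to\xi$ and $k\lambda_k(-H)/R\to\xi$.*
3. *If $n=2$, then $\xi=0$, and $\mu$ is the law of $\pm\sigma_{\rm mid}'(0)\sigma_{\rm post}'(0)\,s_i(G(t))$. Here $G(t)=\mathbb E[g\,\sigma_{\rm pre}(h)^T]$, and the sign, $i\le d$ and $t$ are independent and uniform. If $n\ge3$, then $\xi=0$ and $\mu=\delta_0$.*

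The term $F^TPF$, which carries the curvature of $\ell$, cancels in $C$. To interpret $\xi$, view the columns $F_i$ of $F$ as vector fields in $h$. Then
$$\Omega_{ij}=\mathbb E\,g^T(DF_i\,F_j-DF_j\,F_i),$$
the backpropagated gradient paired with a Lie bracket. Heavy tails appear when the order of two weight perturbations matters. In a linear 1-shortcut network the form $\Omega$ is $\mathrm{tr}(N_t[X,X'])$, where $N_t=\mathbb E\,hg^T$ is similar to the limit of $N$. So $\xi>0$ unless that limit is a multiple of the identity.

### 4.2 Index of linear networks

For linear networks we can count negative eigenvalues at every depth, with no restriction on the size of the weights. The proof is in Appendix A.2.

**Theorem 2.** *Consider a plain linear network at a point where $N$ is invertible. Let $\zeta_1,\dots,\zeta_d$ be the eigenvalues of $N$, with arguments $\theta_i\in(-\pi,\pi]$, and put*
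$$\nu=d\sum_{r=1}^{R-1}(d_r-d)+(R-1)\binom d2+\sum_{i=1}^d\#\Big\{k\in\mathbb Z:\ \frac{R|\theta_i|}{\pi}<k<R\Big\}.$$

1. *Suppose no ratio $\zeta_i/\zeta_j$ is an $R$-th root of unity other than $1$. Then*
$$\nu\le\mathrm{neg}(H)\le\nu+d_0d .$$
*If the labels are replaced by $Wx+\tau(y-Wx)$, then $\mathrm{neg}(H)=\nu$ for all sufficiently small $\tau>0$.*
2. *Suppose all widths equal $d$. Then, with no condition on the ratios, the index is*
$$\frac12+\frac1{d^2}\sum_{i=1}^d\Big(\frac12-\frac{|\theta_i|}{\pi}\Big)+O(1/R),\tag{2}$$
*with an absolute implied constant.*

A positive eigenvalue of $N$ is a direction in which the prediction overshoots the label, and it contributes $R-1$ to the last sum in $\nu$. A negative eigenvalue is an undershoot and contributes nothing. A complex eigenvalue is a rotation, and its contribution interpolates linearly in the angle. Shrinking the residuals leaves $\nu$ unchanged, so a small loss does not imply a small index.

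### 4.3 Condition number of shortcut 1

At zero weights, the Hessian of a 1-shortcut network is $H_R(A,B)$, with $A$ and $B$ given by (1). This is the block Toeplitz matrix found by Li et al. Its small eigenvalues are controlled by
$$M=(C^T)^{-1}C,\qquad C=A-B .$$

**Assumption 2.**

- (a) $C$ is invertible. The eigenvalue $1$ of $M$, if present, is semisimple. The other eigenvalues of modulus one are simple and non-real. We write them as $e^{\pm\mathrm i\phi_1},\dots,e^{\pm\mathrm i\phi_m}$, where $m\ge0$.
- (b) $A\Pi+A^T(I-\Pi)$ is invertible whenever $\Pi$ is the spectral projection of $M$ for all eigenvalues of modulus less than one together with one eigenvalue from each pair $e^{\pm\mathrm i\phi_j}$.

**Theorem 3.** *Let $H_R=H_R(A,B)$, and suppose Assumption 2 holds.*

1. *If $m=0$, then $\mathrm{cond}(H_R)=\Theta(R)$.*
2. *If $m\ge1$, there is a continuous function $\rho:(\mathbb R/2\pi\mathbb Z)^m\to[0,\infty)$, whose zero set is nonempty and has measure zero, such that*
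$$\frac{R^2}{\mathrm{cond}(H_R)}=\rho(R\phi_1,\dots,R\phi_m)+o(1).$$
*If moreover $\phi_1,\dots,\phi_m,\pi$ are rationally independent, the limit points of $\mathrm{cond}(H_R)/R^2$ form the whole interval $[1/\max\rho,\infty]$.*

For linear networks these hypotheses hold almost always, and the conclusion extends beyond the zero point.

**Theorem 4.** *Fix $\Sigma^{XX}\succ0$ and an invertible $W\in\mathbb R^{d\times d}$. For each $R$, take square layers with product $W$ such that $W_{\le r}$ and $W_{\le r}^{-1}$ are bounded uniformly in $r$ and $R$. For almost every $\Sigma^{YX}$ the following holds. If $N$ has only real eigenvalues, then $\mathrm{cond}(H)=\Theta(R)$. Otherwise*
$$0<\liminf_{R\to\infty}\frac{\mathrm{cond}(H)}{R^2}<\infty,\qquad \limsup_{R\to\infty}\frac{\mathrm{cond}(H)}{R^2}=\infty .$$

The proofs are in Appendices A.3 and A.4. Theorem 4 covers orthogonal layers, and 1-shortcut networks with weights of size $O(1/R)$.

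The mechanism is a resonance. An eigenvalue $e^{\mathrm i\phi_j}$ of $M$ gives a perturbation that oscillates along the network without decaying and has almost no curvature. When $\rho(R\phi)$ is small, this wave also nearly satisfies the boundary conditions at the two ends.

This is a source of instability in $|\lambda|_{\min}$, and a percentile does not detect it. Since $C$ is invertible, $\det\mathcal H_C(c)$ is a nonzero polynomial in $c$, so $\mu$ has no atom at zero. The tenth percentile of $|\lambda|$ therefore has order one. The surrogate condition number used by Li et al. has order $R$ in both cases of Theorem 3, and in the second case it is too small by a factor of order at least $R$.

## 5 Examples

### 5.1 Initial point

The following example can be solved exactly. Identify $\mathbb R^2$ with $\mathbb C$. Take $\Sigma^{XX}=I$ and $y=(1-e^{-\mathrm i\theta})x$ with $0<\theta<\pi$, and consider the linear 1-shortcut network at zero. Write the perturbation of layer $r$ as $x\mapsto(u_rx+v_r\bar x)/\sqrt2$. These coordinates are orthonormal, and the Hessian form is
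$$\Big|\sum u_r\Big|^2+\Big|\sum v_r\Big|^2+2\,\mathrm{Re}\Big(e^{\mathrm i\theta}\sum_{r>s}(u_ru_s+v_r\bar v_s)\Big).$$

The $u$ part has eigenvalues $\pm1$ and $2R-1$. The $v$ part is the Hermitian matrix with $1$ on the diagonal and $1+e^{\mathrm i\theta}$ below it. Summing geometric series shows that $(e^{2\mathrm i\alpha_kr})_r$ is an eigenvector with eigenvalue
$$\frac{\sin(\theta-\alpha_k)}{\sin\alpha_k}=\sin\theta\cot\alpha_k-\cos\theta,\qquad \alpha_k=\frac{k\pi+\theta/2}{R},\quad 0\le k<R .$$

Half of the spectrum thus consists of quantiles of a Cauchy law. The Hessian is singular exactly when $(2R-1)\theta\in2\pi\mathbb Z$. For $\theta=2\pi/3$ this happens at depths $2,5,8,\dots$ and at no others.

If $\theta/\pi$ is irrational, then $(R-\frac12)\theta/\pi$ lies within $3/R$ of an integer for infinitely many $R$ (Hardy and Wright, Theorem 440). At those depths the condition number is at least a constant times $R^3$.

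### 5.2 Index during learning

By Theorem 1, the index of a linear 2-shortcut network tends to $1/2$ under Assumption 1, provided the limit of $N$ is invertible. By (2), it is asymptotically smaller than the index of a plain network exactly when the mean of the $|\theta_i|$ for that plain network is below $\pi/2$.

For whitened inputs and one-hot labels with at least two classes, $\|\Sigma^{YX}\|<1$. At an orthogonal initial point, every eigenvalue of $N=I-W(\Sigma^{YX})^T$ then has positive real part. This gives, for large depth, the ordering that Li et al. observed.

The ordering is not universal. Take $\Sigma^{XX}=I$ and $y=\Phi x$, where $\Phi$ is positive diagonal with $d_-$ entries below one and $d_+=d-d_-$ entries above one. Under gradient flow from zero, the linear 1-shortcut network stays diagonal, and $W_{ii}$ moves monotonically from $1$ towards $\Phi_{ii}$. At every finite time its index is
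$$\frac12+\frac{d_--d_+}{2d^2}+O(1/R),$$
although the loss tends to zero. When $d_+>d_-$, shortcut 1 has the smaller index.

## Appendix A. Proofs of theorems

### A.1 Proof of Theorem 1

**Lemma 1.** *Let $C=A-B$. The compression of $H_R(A,B)$ to $\{(X_r):\sum_rX_r=0\}$ is unitarily equivalent to $\bigoplus_{k=1}^{R-1}\mathcal H_C(\cot(\pi k/R))$.*

*Proof.* Let $\Gamma$ be the strictly lower triangular matrix of ones. Then
$$H_R(A,B)=\mathbf 1\mathbf 1^T\otimes B+\Gamma\otimes C+\Gamma^T\otimes C^T,$$
and the first term compresses to zero.

For $\omega=e^{2\pi\mathrm ik/R}$ with $1\le k<R$, the vectors $e_k=(\omega^{r-1})_r$ form an orthogonal basis of $\mathbf 1^\perp$, and $\Gamma e_k=(e_k-\mathbf 1)/(\omega-1)$. So the compression of $\Gamma$ is diagonal, with entries
$$\frac1{\omega-1}=-\frac12\Big(1+\mathrm i\cot\frac{\pi k}R\Big).$$
The compression of $\Gamma^T$ has the conjugate entries. ∎

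The next lemma is the classical weak-type bound for triangular truncation (Gohberg and Krein, 1970). We include a proof in the style of Randrianantoanina (1998).

**Lemma 2.** *Let $a_r,b_r$ be linear maps from $\mathbb R^p$ to a real Hilbert space. Let $T$ have blocks $T_{rs}=a_r^*b_s$ for $r>s$, and zero blocks otherwise. Then $s_k(T)\le4\|a\|\|b\|/k$, where $\|a\|^2=\sum_r\|a_r\|_{\rm HS}^2$.*

*Proof.* Rescale so that $\|a\|=\|b\|$. Let $K$ be the Gram matrix of the columns of $a_1,b_1,\dots,a_R,b_R$, in this order. Let $Z$ be the lower triangular matrix with $Z+Z^T=2K$. Then $2T$ is a submatrix of $Z$.

Suppose $t=s_k(Z)>0$, and put $Y=Z(tI+Z)^{-1}$. For $v=(tI+Z)u$,
$$v^TYv=t\,u^TKu+|Zu|^2\ge|Yv|^2 .$$
Hence
$$\|Y\|_F^2\le\mathrm{tr}\,Y=\sum_i\frac{K_{ii}}{t+K_{ii}}\le\frac{\mathrm{tr}\,K}{t}.$$
On a $k$-dimensional space of vectors $u$ we have $|Zu|\ge t|u|$, and therefore $|Yv|\ge|v|/2$. Thus $k/4\le\mathrm{tr}\,K/t$. Since $\mathrm{tr}\,K=2\|a\|\|b\|$, the claim follows. ∎

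**Lemma 3.** *If $\max_r|w_r|=O(R^{-1/n})$, then Assumption 1 holds along a subsequence.*

*Proof.* The Lipschitz bounds give $|f(h,w_r)|=O((1+|h|)/R)$, so the hidden states are bounded. Since $f$ vanishes to order $n$ in $w$, the map $f(\cdot,w_r)$ is $O(1/R)$ in $C^3$ on bounded sets.

The discrete Gronwall inequality then bounds $J_r^{-1}$ and the first three derivatives of every composition of consecutive units. So $h_r,J_r,g_r,P_r$ are uniformly bounded and uniformly Lipschitz in the sample, and they change by $O(1/R)$ from one unit to the next. The Arzelà–Ascoli theorem applies. ∎

*Proof of Theorem 1.* **Structure of the Hessian.** Evaluate derivatives of $f$ at $(h_{r-1},w_r)$, and put $F_r=\partial_wf$. Differentiating $\mathbb E\,V_r(h_{r-1}+f(h_{r-1},w_r))$ gives
$$H_{rr}=\mathbb E\big[F_r^TP_rF_r+\partial_w^2(g_r^Tf)\big],\qquad H_{rs}=\mathbb E[a_r^Tb_s]\quad(r>s),$$
where
$$a_r^T=\big[F_r^TP_r(I+\partial_hf)+\partial_w\partial_h(g_r^Tf)\big]J_{r-1},\qquad b_s=J_s^{-1}F_s .$$
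Regard $a_r$ and $b_s$ as maps from $\mathbb R^p$ to the square-integrable $\mathbb R^d$-valued functions of the sample. By Assumption 1, the quantities $a_r,b_r,H_{rr}$ are uniformly close to continuous limits $a(t),b(t),B(t)$ at $t=r/R$. Since $\partial_hf(h,0)=0$, we have $a(t)^*b(t)=A(t)$.

**Freezing.** Fix $\delta\in(0,1)$. Split the units into $q$ consecutive intervals of lengths $R_j=R/q+O(1)$. On the $j$-th interval replace $a_r,b_r,H_{rr}$ by their limits at $t_j=j/q$, and call the resulting matrix $H'$. If $q$ is large, and $R$ is large in terms of $q$, each replacement has error at most $\delta$.

The difference $H-H'$ is a sum of five terms. One is block diagonal with norm at most $\delta$. Two have the form in Lemma 2, with $\|a\|\|b\|=O(\delta R)$, and the other two are their transposes. The $k$-th singular value of a sum of five matrices is at most the sum of their $\lceil k/5\rceil$-th singular values. As $k\le pR$, we get
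$$s_k(H-H')\le c_0\delta R/k,$$
with $c_0$ independent of $k,q,R,\delta$.

Compress $H'$ to the vectors that sum to zero on each interval, a subspace of codimension $qp$. The blocks between two different intervals are constant, so they compress to zero. By Lemma 1 the compression is unitarily equivalent to
$$H''=\bigoplus_{j=1}^q\ \bigoplus_{k=1}^{R_j-1}\mathcal H_{C(t_j)}\big(\cot(\pi k/R_j)\big).$$
Let $\mathcal N_X(\lambda)$ be the number of eigenvalues of $X$ above $\lambda$. Weyl's inequalities and interlacing give, for all real $\lambda$ and all $\eta>0$,
$$\mathcal N_{H''}(\lambda+\eta)-\frac{c_0\delta R}{\eta}\ \le\ \mathcal N_H(\lambda)\ \le\ \mathcal N_{H''}(\lambda-\eta)+qp+\frac{c_0\delta R}{\eta}.\tag{3}$$

**Part 1.** The cotangent of a uniform angle in $(0,\pi)$ is standard Cauchy. Hence the empirical law of $H''$ tends to $\mu$ as $R\to\infty$ and then $q\to\infty$. Take $\eta=\sqrt\delta$ in (3), divide by $pR$, and finally let $\delta\to0$.

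**Part 2.** Let $\beta_1,\dots,\beta_p$ be the eigenvalues of $-\mathrm i\Omega/2$, so that $\sum|\beta_i|=\|\Omega\|_*/2$. After ordering, the eigenvalues of $\mathcal H_C(c)$ are within $\|C\|$ of the numbers $c\beta_i$. For $\lambda>0$,
$$\#\{1\le k<R_j:\ \beta\cot(\pi k/R_j)>\lambda\}=\frac{R_j}{\pi}\arctan\frac{|\beta|}{\lambda}+O(1).$$
So if $\lambda\to\infty$ with $\lambda=o(R)$, then
$$\frac\lambda R\,\mathcal N_{H''}(\lambda)\to\frac1{2\pi q}\sum_j\|\Omega(t_j)\|_* .$$
Take $\eta=\sqrt\delta\,\lambda$ in (3), and let $R\to\infty$, $q\to\infty$ and $\delta\to0$ in turn. This gives $\lambda\mathcal N_H(\lambda)/R\to\xi$. The same argument applies to $-H$.

Now put $\lambda=uR/k$ with $u>0$ fixed. Then $\mathcal N_{\pm H}(\lambda)/k\to\xi/u$. So $k\lambda_k(\pm H)/R$ is eventually at most $u$ if $u>\xi$, and eventually above $u$ if $u<\xi$. When $\xi=0$, the lower bound follows from $\lambda_k(H)\ge-\lambda_k(-H)$, which holds for $2k\le pR$.

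**Part 3.** If $n\ge2$, then $F=0$. Hence $A=0$, $\Omega=0$ and $\mathcal H_{C(t)}(c)=B(t)$. For $n=2$, $B(t)$ is the Hessian of $\sigma_{\rm mid}'(0)\sigma_{\rm post}'(0)\,\mathrm{tr}(G(t)^TW^2W^1)$, and a singular value decomposition of $G(t)$ gives the stated eigenvalues. For $n\ge3$, $B(t)=0$. ∎

### A.2 Proof of Theorem 2

**Lemma 4.** *Let $N$ be a real invertible $d\times d$ matrix with eigenvalues $\zeta_i$ and arguments $\theta_i$. Define $C$ on $\mathbb R^{d\times d}$ by $\langle X,CX'\rangle=\mathrm{tr}(NXX')$, and let $0<\alpha<\pi$. The nullity of $\mathcal H_C(\cot\alpha)$ is at most the number of pairs $(i,j)$ with $\zeta_i=e^{2\mathrm i\alpha}\zeta_j$. If there is no such pair, then*
$$\mathrm{neg}\,\mathcal H_C(\cot\alpha)=\binom d2+\#\{i:\ \sin(\alpha-\theta_i)>0\}.$$

*Proof.* Put $c=\cot\alpha$, so that $1+\mathrm ic=\mathrm ie^{-\mathrm i\alpha}/\sin\alpha$. With $\bar X$ the entrywise conjugate, the Hermitian form on $\mathbb C^{d\times d}$ is
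$$-\tfrac12\,\mathrm{tr}\big(\bar X\,[(1+\mathrm ic)XN+(1-\mathrm ic)NX]\big).$$
The operator in square brackets has eigenvalues $\gamma_{ij}=(1+\mathrm ic)\zeta_i+(1-\mathrm ic)\zeta_j$. Such an eigenvalue vanishes exactly when $\zeta_i=e^{2\mathrm i\alpha}\zeta_j$. This proves the bound on the nullity.

Suppose no $\gamma_{ij}$ vanishes. Taking $\zeta_j=\bar\zeta_i$ shows that $\sin(\alpha-\theta_i)\ne0$. Both sides of the claimed formula are therefore locally constant in $N$, and we may assume that $N$ has distinct eigenvalues.

Choose an eigenbasis closed under conjugation, and define $i'$ by $\zeta_{i'}=\bar\zeta_i$. In this basis the form is
$$-\tfrac12\sum_{i,j}\gamma_{ij}\,\overline{X_{i'j'}}\,X_{ji}.$$
The involution $(j,i)\mapsto(i',j')$ has $d$ fixed points and $\binom d2$ orbits of size two. Each orbit of size two gives a nonzero Hermitian $2\times2$ block with zero diagonal, which has one negative eigenvalue. The fixed point $(i',i)$ gives the diagonal entry $-|\zeta_i|\sin(\alpha-\theta_i)/\sin\alpha$. ∎

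*Proof of Theorem 2.* **Coordinates.** A linear change of variables preserves $\mathrm{neg}(H)$. Since $W_{>r}W_{\le r}E^TN^{-1}=I$, the columns of $W_{\le r}E^TN^{-1}$, followed by a basis of $\ker W_{>r}$, form a basis of $\mathbb R^{d_r}$. In these bases
$$U_r=\begin{pmatrix}I&0\\0&K_r\end{pmatrix},\qquad E^T=\begin{pmatrix}N\\0\end{pmatrix},\qquad\text{and we write}\quad \delta U_r=\begin{pmatrix}X_r&Z_r\\Y_r&T_r\end{pmatrix}.$$
The first-order change of $W$ is $\dot W=\big(\sum_rX_r,\ \sum_rZ_rK_{r-1}\cdots K_1\big)$.

Make the further invertible substitution $\tilde Y_r=Y_r+K_r\tilde Y_{r-1}$, with $\tilde Y_0=0$. Expanding the product to second order shows that the Hessian form is $Q_0+Q_1$, where
$$Q_0=\mathbb E|\dot Wx|^2,\qquad Q_1=2\sum_{r>s}\mathrm{tr}(NX_rX_s)+2\sum_{r=2}^R\mathrm{tr}(NZ_r\tilde Y_{r-1}).$$
The variables $T_r$ do not occur, and we discard them.

**Restriction.** The subspace $\mathcal K=\{\dot W=0\}$ has codimension $d_0d$. On it $Q_0$ vanishes, $\sum X_r=0$, and $Z_1$ is determined by the other variables.

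The second sum in $Q_1$ is a nondegenerate pairing between two spaces of dimension $d\sum_{r=1}^{R-1}(d_r-d)$, so it has that many negative directions. By Lemma 1, the first sum is equivalent to $\bigoplus_k\mathcal H_C(\cot(\pi k/R))$, with $C$ as in Lemma 4.

**Part 1.** Lemma 4 applies to every $\alpha=\pi k/R$ with $1\le k<R$. If $\theta_i\ge0$, then $\sin(\alpha-\theta_i)>0$ means $k>R\theta_i/\pi$. If $\theta_i<0$, it means $R-k>R|\theta_i|/\pi$. Summing over $k$, the restriction to $\mathcal K$ is nondegenerate and has exactly $\nu$ negative directions. Interlacing gives the two inequalities.

Let $\mathcal K'$ be the $Q_1$-orthogonal complement of $\mathcal K$. It is complementary to $\mathcal K$ by nondegeneracy. It is also $Q_0$-orthogonal to $\mathcal K$, and $Q_0$ is positive definite on it. Replacing the labels changes the form to $Q_0+\tau Q_1$, which is positive definite on $\mathcal K'$ for small $\tau>0$. Then $\mathrm{neg}(H)=\nu$.

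**Part 2.** Each pair $(i,j)$ satisfies $\zeta_i=e^{2\pi\mathrm ik/R}\zeta_j$ for at most one $k$. So the restriction to $\mathcal K$ has nullity at most $d^2$. Replacing $N$ by $N+\varepsilon I$ in this restricted form, with $\varepsilon>0$ small, removes all such pairs and changes the number of negative directions by at most $d^2$. The count above and interlacing give
$$\mathrm{neg}(H)=R\binom d2+R\sum_i\Big(1-\frac{|\theta_i|}\pi\Big)+O(d^2).$$
Dividing by $Rd^2$ proves (2). ∎

### A.3 Proof of Theorem 3

For small complex $z$, put $C_z=C+zI$ and $M_z=(C_z^T)^{-1}C_z$. Divide the spectrum of $M$ into the part inside the unit circle, the part outside it, the eigenvalue $1$, and the single eigenvalues $e^{\pm\mathrm i\phi_j}$. The corresponding spectral projections $\Pi_<,\Pi_>,\Pi_\circ,\Pi_j^\pm$ extend analytically to spectral projections of $M_z$.

**Lemma 5.** *For small $z$, $M_z$ is the identity on the range of $\Pi_\circ(z)$. Its eigenvalue on the range of $\Pi_j^\pm(z)$ is $e^{\pm\mathrm i\phi_j(z)}$, where $\phi_j(z)$ is analytic and $\kappa_j=\phi_j'(0)$ is real and nonzero.*

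*Proof.* The space $\ker(M_z-I)=\ker(C-C^T)$ does not depend on $z$. By semisimplicity its dimension is the rank of $\Pi_\circ$, which proves the first claim.

Transposing $C_z-\omega C_z^T$ shows that the spectrum of $M_z$ is invariant under $\omega\mapsto1/\omega$. For real $z$ it is also invariant under conjugation. So the two simple eigenvalues are reciprocal, and they have modulus one for real $z$. Hence $\kappa_j$ is real.

Let $\omega=e^{\mathrm i\phi_j}$ and $(C-\omega C^T)v=0$ with $v\neq0$. Taking adjoints gives $v^*(C-\omega C^T)=0$. Differentiate $(C_z-\omega(z)C_z^T)v(z)=0$ at zero and multiply by $v^*$. We obtain $(1-\omega)|v|^2=\omega'(0)\,v^*C^Tv$, so $\omega'(0)\ne0$. ∎

For $\psi\in\mathbb C^m$, define
$$S(z,\psi)=A\Pi_<(z)+A^T\big(\Pi_>(z)+\Pi_\circ(z)\big)+\sum_{j,\pm}\big(A-e^{\pm\mathrm i\psi_j}A^T\big)\Pi_j^\pm(z).$$

**Lemma 6.** *On a fixed disc around zero there are analytic matrix functions $S_R(z)=S(z,R\phi(z))+O(1/R)$, with uniform error, such that $z$ is an eigenvalue of $H_R$ exactly when $\det S_R(z)=0$.*

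*Proof.* Subtracting consecutive block rows of $(H_R-z)X=0$ gives $C_zX_r=C_z^TX_{r+1}$, that is, $X_r=M_z^{r-1}X_1$. The only remaining equation is the first block row, which reads $DX_1=0$ with
$$D=A^T(I+M_z+\dots+M_z^{R-1})-C_z^T .$$
Since $C_z^T(I-M_z)=A^T-A$, we have $D(I-M_z)=A-A^TM_z^R$.

Define $S_R(z)$ by multiplying $D$ on the right by the invertible matrix that acts as follows:

- as $I-M_z$ on the ranges of $\Pi_<$ and $\Pi_j^\pm$, where the product is $A-A^TM_z^R$;
- as $-(I-M_z)M_z^{-R}$ on the range of $\Pi_>$, where the product is $A^T-AM_z^{-R}$;
- as $1/R$ on the range of $\Pi_\circ$, where the product is $A^T-C_z^T/R$.

On a small disc, $M_z^R\Pi_<$ and $M_z^{-R}\Pi_>$ decay exponentially and uniformly. This gives the stated approximation. ∎

*Proof of Theorem 3.* The norm of $H_R/R$ equals the norm of the integral operator on $L^2([0,1];\mathbb R^p)$ whose step kernel has the blocks of $H_R$ as its values. These kernels converge in $L^2$ to $A\mathbf 1_{t>s}+A^T\mathbf 1_{t<s}$. Assumption 2(b) forces $A\ne0$, so $|\lambda|_{\max}/R$ tends to some $\Lambda>0$.

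**Part 1.** If $m=0$, then $S_R(z)$ converges uniformly to $A\Pi_<(z)+A^T(I-\Pi_<(z))$, which is invertible near zero. So $|\lambda|_{\min}$ is bounded below for large $R$. It is bounded above by interlacing, because the blocks of Lemma 1 with $|\cot(\pi k/R)|\le1$ supply more than $p$ eigenvalues in a fixed interval.

**Part 2.** Put $\Delta(\psi)=\det S(0,\psi)$, a trigonometric polynomial. For real $\psi$, consider the entire function $D_\psi(s)=\Delta(\psi+\kappa s)$.

Let $s\to+\mathrm i\infty$ or $s\to-\mathrm i\infty$. In each pair $e^{\pm\mathrm i(\psi_j+\kappa_js)}$, one member tends to zero and the other to infinity. The projections $\Pi_j^\pm$ have rank one, so we may factor the $m$ large members out of the determinant. What remains tends to $\pm\det(A\Pi+A^T(I-\Pi))$ for one of the projections in Assumption 2(b), and this is nonzero.

Thus $|D_\psi|\to\infty$ in both directions. An entire function of exponential type without zeros has the form $e^{a+bs}$, which cannot do this. So $D_\psi$ has a zero and is not identically zero.

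Let $\rho_0(\psi)$ be the smallest modulus of a zero of $D_\psi$. By Hurwitz's theorem, $\rho_0$ is continuous. It vanishes exactly where $\Delta$ does, which is a set of measure zero.

Take any subsequence of depths along which $R\phi\to\psi$ modulo $2\pi$. Since $R\phi(s/R)=R\phi+\kappa s+O(1/R)$, Lemma 6 gives
$$\det S_R(s/R)\to D_\psi(s)\quad\text{locally uniformly in }s\in\mathbb C .$$
By Hurwitz's theorem, $R|\lambda|_{\min}\to\rho_0(\psi)$ along this subsequence. The torus is compact, so $R|\lambda|_{\min}=\rho_0(R\phi)+o(1)$. This is the asserted formula, with $\rho=\rho_0/\Lambda$.

For such a limit point $\psi$, every zero $s$ of $D_\psi$ is a limit of eigenvalues of the symmetric matrices $RH_R$, and is therefore real. So $\rho$ vanishes at the real point $\psi+\kappa s$, and its zero set is nonempty.

Under rational independence, Kronecker's theorem makes every point of the torus a limit point of $R\phi$. The range of $\rho$ is $[0,\max\rho]$, which proves the last statement. ∎

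### A.4 Proof of Theorem 4

Substitute $\delta U_r=W_{\le r}X_rW_{\le r-1}^{-1}$. This linear change of variables and its inverse are bounded uniformly in $R$, so it changes the condition number by at most a constant factor.

The perturbed product is $W(I+X_R)\cdots(I+X_1)$. Hence the Hessian becomes $H_R(B+C,B)$, where
$$\langle X,BX\rangle=\mathbb E|WXx|^2,\qquad \langle X,CX'\rangle=\mathrm{tr}(N'XX'),\qquad N'=E^TW .$$
The matrix $B$ is positive definite and does not depend on the labels. The matrix $N'$ is similar to $N$ and is an invertible affine function of $\Sigma^{YX}$. It therefore suffices to consider almost every $N'$.

Near a matrix with simple spectrum, the map to its real eigenvalues and its eigenvalues in the upper half-plane is a submersion. So almost every $N'$ has the following properties:

- its eigenvalues are distinct and nonzero;
- two of them have the same modulus only if they are conjugate;
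- the arguments of those in the upper half-plane, together with $\pi$, are rationally independent.

The equation $C^TX'=CX$ means $N'X'=XN'$. So $M$ is the map $X\mapsto N'^{-1}XN'$, which is diagonalizable with eigenvalues $\zeta_j/\zeta_i$. Those of modulus one, other than $1$, are the numbers $e^{\pm2\mathrm i\theta_j}$ that come from the non-real pairs, and they are simple. Thus Assumption 2(a) holds, $m$ is the number of non-real pairs, and the $\phi_j=2\theta_j$ together with $\pi$ are rationally independent.

For Assumption 2(b), replace $N'$ by $\tau N'$ with $\tau>0$. This leaves $M$ and its projections unchanged, and the matrix in (b) becomes
$$B+\tau\big(C\Pi+C^T(I-\Pi)\big).$$
Its determinant is a polynomial in $\tau$ that is nonzero at $\tau=0$. So (b) fails at only finitely many points of each ray under consideration. Integrating in polar coordinates, it holds for almost every $N'$. Theorem 3 now gives both conclusions. ∎
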